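# Optimal Generalization Bounds for the Set Covering Machine with Data-Dependent Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set covering machine with data-dependent rays learns short conjunctions of thresholds on single attributes. Kestler, Lindner and Müller bounded its generalization error by sample compression, paying a logarithm of the sample size $m$ for every compression example and every training error. We remove these logarithms. For any fixed penalty, with ties resolved in a fixed order, a run that selects $r$ out of $n$ attributes and makes $k$ training errors has, with probability $1-\delta$, error at most
$$\frac km+O\!\left(\frac{\sqrt{k\Lambda}+\Lambda}{m}\right),\qquad \Lambda=r\ln(2n)+\ln\frac1\delta+\ln\ln(k+3).$$
For $r\le\sqrt n$, none of the three terms of $\Lambda$ can be reduced by more than a constant factor. The bound depends on the greedy choice of the thresholds and is false for arbitrary conjunctions of data-dependent rays. We also give a bound with explicit constants that is never larger than the original one.

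## 1 Background

A gene expression study typically measures many genes on few patients. Little data can be spared for testing, so the error of a diagnostic rule has to be bounded from the sample on which it was trained. Conjunctions of a few thresholds on single genes are attractive here because they are easy to read. Their construction uses the sample twice, for choosing the genes and for placing the thresholds, and an error bound must account for both choices.

Haussler [1] learned short Boolean conjunctions by greedy set covering. Marchand and Shawe-Taylor [2] extended his method to data-dependent features. They analyzed the resulting set covering machine (SCM) with the compression technique of Littlestone and Warmuth [3]. Kestler, Lindner and Müller [4] took as features *rays*, that is, thresholds on single attributes, placed at positive training examples. Their main result, Theorem 2 of [4], concerns a conjunction of $r$ rays defined by $d$ examples and making $k$ training errors. It bounds the error by roughly
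$$\frac1m\Big(d\ln\frac md+k\ln\frac mk+r\ln\frac nr+\ln\frac1\delta\Big).$$

Binomial tail inversion, as used by Laviolette, Marchand and Shah [5], improves the dependence on $k$ but keeps the term $d\ln(m/d)$. The compression bound of Shah, Marchand and Corbeil [6] for conjunctions of stumps contains the same term, and their other bounds depend on margins. For general compression schemes the logarithm is necessary [7]. The relative deviation bounds of VC theory [8, 9], applied to each set of $r$ attributes, charge about $r\ln(m/k)$ for the thresholds.

There are two established ways of avoiding such logarithms. The first applies to stable compression schemes [10, 11, 12]. The SCM is not stable, since deleting negative examples, which are never in its compression set, changes its output. The second is to change the learner. Following Hanneke, Larsen and Zhivotovskiy [9], Mathiasen, Qian and Zhivotovskiy [13] attained the optimal agnostic rate for every VC class, but with a classifier that generally lies outside the class. Closer to our setting, Campi and Garatti [14] treated convex programs with $d$ variables and $k$ discarded constraints. Their bound charges $\ln\binom{k+d-1}{k}$, which is still a logarithm for every variable.

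In this paper we first adapt the form of the last bound to rays. This gives an explicit improvement of the bound of [4] (Theorem 1). Our main result, Theorem 2, then removes the logarithmic charge per threshold for the SCM itself, with no assumption on the distribution. It rests on a bound for adaptively repeated maximization over nested sets that is independent of the number of sets. Finally, we give matching lower bounds and show that no bound valid for all conjunctions of data-dependent rays can reach this rate (Theorem 3).

## 2 The Set Covering Machine with Data-Dependent Rays

Let $D$ be a distribution on $\mathbb R^n\times\{0,1\}$, and let $S=((\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m))$ be drawn independently from $D$. Write $\mathrm{err}_D(h)=\Pr(h(\mathbf x)\ne y)$. A ray accepts the points with $(\mathbf x)_j\ge\tau$. Rays of the opposite direction are covered by appending $-\mathbf x$ to $\mathbf x$, which doubles $n$.

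Figure 1 gives the algorithm, with penalty $p\in[0,\infty]$ and stopping value $s$. The conditions in step 2 keep the compression set correctly classified, as the analysis in [4] requires.

> **Algorithm SCM$(S,s,p)$**
>
> 1. Start with the accepted region $A=\mathbb R^n$ and with $I=\emptyset$.
> 2. Call $(i,j)$ *admissible* if $y_i=1$, $\mathbf x_i\in A$, and $(\mathbf x_i)_j\le(\mathbf x_{i'})_j$ for all $i'\in I$. This pair *removes* the set $B=\{\mathbf x\in A:(\mathbf x)_j<(\mathbf x_i)_j\}$.
> 3. Its *usefulness* is the number of negative examples in $B$ minus $p$ times the number of positive examples in $B$. For $p=\infty$, admit only pairs that remove no positive example, and count just the negative examples.
> 4. Choose a most useful admissible pair. If there is none, or if it removes no negative example, stop.
> 5. Replace $A$ by $A\setminus B$ and add $i$ to $I$. If fewer than $s$ rays have been chosen, go to step 2.
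>
> The hypothesis $h$ is the indicator of $A$.

**Fig. 1.** The SCM with data-dependent rays

The theorem in [4] leaves the resolution of ties open. We use the following convention.

**(T)** Among equally useful pairs with the same attribute $j$, the smallest index $i$ is preferred.

Ties between different attributes may be resolved in any way. An admissible pair on an attribute that was already used removes nothing, so the number $r$ of rays is at most $n$.

Put $d=|I|$ and
$$\delta(d,r,k)=\delta\,(6/\pi^2)^3\big((d+1)(r+1)(k+1)\big)^{-2}.$$
These weights sum to $\delta$. The bound of [4] is the solution $\varepsilon_0$ of
$$\binom nr\binom md\binom{m-d}{k}(1-\varepsilon_0)^{m-d-k}=\delta(d,r,k).\tag{1}$$

All constants denoted by $C$, $c$ or $O(\cdot)$ are absolute. We use Chernoff's inequality in the following form: a binomial variable $Y$ with mean $a$ satisfies
$$\Pr\big(a-Y>\sqrt{2ax}\big)\le e^{-x}.\tag{2}$$

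### 2.1 Sample Compression

Call a conjunction of rays on distinct attributes *closed* if each threshold is attained by a correctly classified positive example. The first such example is the *anchor* of the ray. Let $d$ be the number of distinct anchors. The output of the SCM is closed for every $p$ and $s$, and by (T) its anchors are exactly the examples indexed by $I$.

Write $\mathrm{Bin}(a;m,\varepsilon)=\sum_{i\le a}\binom mi\varepsilon^i(1-\varepsilon)^{m-i}$. The next bound has the form of the one in [14], but uses the observed value of $d$ and counts errors on both classes. Binomial tails at an observed compression size also appear in Calafiore's work on LP-type problems [15]. The proof uses Tukey's statistically equivalent blocks [16].

**Theorem 1.** *With probability at least $1-\delta$, every closed conjunction $h$ with $r$ rays, $d$ anchors and $k<m-d$ training errors satisfies $\mathrm{err}_D(h)\le\varepsilon_1$, where*
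$$\binom nr\binom{k+d}{d}\mathrm{Bin}(k+d;m,\varepsilon_1)=\delta(d,r,k).$$
*Moreover $\varepsilon_1\le\varepsilon_0$, with strict inequality if $k+d>0$.*

*Proof.* Draw $m$ independent uniform marks in $[0,1]$ and attach them to the examples in increasing order. As an unordered set, the marked examples are an independent sample from the product of $D$ and the uniform distribution. Let $\prec_j$ compare marked points by coordinate $j$ and then by mark. Ties in $\prec_j$ have probability zero.

Fix a set $J$ of $r$ attributes and a word with $d$ letters *keep* and $k$ letters *discard*. We sweep the marked space in three stages, assigning the successive letters of the word to the sample points met.

1. For each $j\in J$ in turn, sweep the unswept part of the positive class in the order $\prec_j$. End this sweep on reaching the $\prec_j$-position of a kept point, whether it was kept now or earlier. Its $j$-th coordinate is the threshold for $j$. If no such position is reached, go to stage 3.
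2. Sweep the part of the negative class accepted by these thresholds, in the order of the marks.
3. Sweep everything else in the order of the marks.

Stop at the $(k+d+1)$-st point. The course of the sweep depends only on the points already met. Given those, the other points are independent draws from the unswept region, and the swept mass grows continuously. Hence the swept masses at successive meetings are distributed as uniform order statistics. In particular, the final mass exceeds $\varepsilon_1$ with probability $\mathrm{Bin}(k+d;m,\varepsilon_1)$. By a union bound over $d,r,k,J$ and the word, with probability at least $1-\delta$ this happens for no sweep.

Now let $h$ be closed, and run the sweep on its attributes, keeping anchors and discarding all other points. The anchor for $j$ is the $\prec_j$-least correctly classified positive example. So the sweep for $j$ ends at that anchor and meets only errors before it. Stages 1 and 2 therefore cover the whole error region of $h$ and meet exactly its $d$ anchors and $k$ errors. This is the sweep of one of our words, and so $\mathrm{err}_D(h)\le\varepsilon_1$.

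Finally, a union bound gives $\mathrm{Bin}(a;m,\varepsilon)\le\binom ma(1-\varepsilon)^{m-a}$, strictly for $0<a<m$ and $0<\varepsilon<1$. Since $\binom{k+d}{d}\binom m{k+d}=\binom md\binom{m-d}k$, the comparison with (1) follows. □

For the example of [4], with $n=20$, $m=100$, $d=r=2$, $k=1$ and $\delta=0.01$, the bound drops from $0.268$ to $0.235$. However, for large $k$ the factor $\binom{k+d}d$ still costs about $\ln(k/d)$ per anchor. To remove it we must use the way in which the thresholds are chosen.

### 2.2 Greedy Selection from Nested Sets

Let $\nu$ be a probability measure, let $N\ge0$ be an integer, and put $\mu=N\nu$. For a finite sample $Z$, let $Z(B)$ be the number of its points in $B$. We write $\Pr_N$ for the law of $N$ independent points drawn from $\nu$. Other sample sizes will also occur, but $\mu$ stays fixed.

A *selection tree* is a finite rooted tree of depth at most $r$ with the following structure, where $r,n\ge1$.

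- The children of each node are divided into at most $n$ *menus*, each with a fixed order for resolving ties.
- Each node $u$ other than the root has a measurable set $B_u$ and a real offset $a_u$. Its *score* is $Z(B_u)-a_u$.
- The sets within a menu are totally ordered by inclusion.

The *path* of a node $v$ consists of $v$ and its ancestors, excluding the root. A node *wins* a part of its menu if it has the highest score there, with ties resolved by the fixed order. We call $v$ *greedy* for $Z$ if every node on its path wins its whole menu. The menus may be arbitrarily long.

**Proposition 1.** *Assign a measurable set $A_v$ to each node of a selection tree. Let $K>0$, $0<\delta<1$ and $\lambda=r\ln(2nr)+\ln(1/\delta)$. With $\Pr_N$-probability at least $1-\delta$, every greedy node $v$ with $\mu(A_v)\le K$ satisfies*
$$\mu(A_v)-Z(A_v)\le C\sqrt{K\lambda}.$$

The idea is that a sample with too few points in $A_v$ becomes much more probable when points are inserted there. After the insertion $v$ is still nearly greedy, and we show that few nodes can be nearly greedy. We need three lemmas. The first is a double counting argument of the kind used in the switching method [17].

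**Lemma 1.** *Let $E$ and $E'$ be events that do not depend on the order of the sample, and let $t\ge1$ be an integer.*

*(a) Let $G_1,\dots,G_q$ be disjoint sets and $\rho>0$. Suppose that every $Z\in E$ satisfies $Z(G_i)+t\le\rho\mu(G_i)$ for all $i$, and that inserting any $t$ points into each $G_i$ gives a sample in $E'$. Then $\Pr_N(E)\le\rho^{qt}\Pr_{N+qt}(E')$.*

*(b) Let $x>0$. Suppose that every $Z\in E$ satisfies $Z(G)\ge x+t$, and that deleting any $t$ of its points in $G$ gives a sample in $E'$. If $E$ is nonempty, then $\Pr_N(E)\le(\mu(G)/x)^t\Pr_{N-t}(E')$.*

*Proof.* (a) We may assume $E\neq\emptyset$, so that all $\mu(G_i)>0$. In a sample of size $N+qt$, count the ordered $qt$-tuples of distinct indices whose $i$-th group of $t$ points lies in $G_i$ for each $i$, and whose deletion leaves a sample in $E$. The expected count is at least $\Pr_N(E)\prod_i\mu(G_i)^t$. The count vanishes outside $E'$ and never exceeds $\prod_i(\rho\mu(G_i))^t$.

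(b) In a sample of size $N$, count the ordered $t$-tuples of distinct indices whose points lie in $G$ and whose deletion leaves a sample in $E'$. The expected count is at most $\mu(G)^t\Pr_{N-t}(E')$. On $E$ the count is at least $x^t$. □

Proposition 1 is trivial for $K\le r$. Otherwise we enlarge $K$ by a factor of at most 4 and assume, for the rest of this subsection, that
$$K=r\sigma^2\quad\text{with an integer }\sigma\ge1.$$

For $l\ge0$, the *level-$l$ cell* number $\beta$ of a menu consists of its nodes $u$ with $\lfloor2^l\mu(B_u)/\sigma^2\rfloor=\beta$. A *cell* with no level stated has level 0. The *span* of a nonempty level-$l$ cell is its largest set minus its smallest set. Let $F_l(v)$ be the union of the spans of the level-$l$ cells that meet the path of $v$. Then
$$F_{l+1}(v)\subseteq F_l(v),\qquad \mu(F_l(v))\le2^{-l}K.$$
Cells and spans do not depend on the sample. The following notions do.

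- A node is *$b$-near* if its score is within $b$ of the highest score in its menu.
- $L(Z,b)$ is the largest number of cells containing a $b$-near node, over all menus at greedy nodes. If the tree has no menu, it is 1.
- The *rank* of $u$ is the number of cells of its menu that contain a node scoring at least as high as $u$.
- A node is *$(l,L)$-plausible* if every node on its path wins its level-$l$ cell and has rank at most $L$.

**Lemma 2.** *(a) For a sample of any size and $L\ge1$, the nodes of rank at most $L$ in a menu lie in at most $L$ cells. There are at most $(2^{l+1}nL)^{r'}$ nodes of depth at most $r'$ that are $(l,L)$-plausible.*

*(b) Let $v$ be greedy for $Z$. Obtain $Z'$ either by inserting or by deleting at most $t$ points, all outside $F_l(v)$. Then $v$ is $(l,L(Z,t))$-plausible for $Z'$. A child of $v$ that is $b$-near for $Z$ has rank at most $L(Z,b+t)$ for $Z'$.*

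*Proof.* (a) For the first claim, apply the definition of rank to the lowest-scoring node of rank at most $L$. Each cell splits into at most $2^l$ level-$l$ cells, each with one winner. So a node has at most $2^lnL$ plausible children, and the total is at most $(1+2^lnL)^{r'}$.

(b) A point outside the span of a level-$l$ cell contributes equally to all scores in it. Hence the nodes on the path still win their level-$l$ cells. All scores move in the same direction by at most $t$. So a node that scores at least as high as a formerly $b$-near node of its menu was itself $(b+t)$-near. Apply this to the children of $v$, and with $b=0$ to the nodes on its path. □

Fix a positive integer $M_0=O(\lambda)$ such that
$$r\ln(2nM^{30})+\ln(16/\delta)\le M/20\qquad\text{for all }M\ge M_0.\tag{3}$$
This is possible because $r\ln M\le r\ln r+\sqrt{rM}$. Inequality (3) implies $M_0\ge\max(r,55)$.

The next lemma is the central step. If many cells were nearly tied, a small insertion could single out any chosen few of them, and the choice could be read off from the new sample. Counting shows that such ties are unlikely. The argument is similar in spirit to the isolation lemma [18].

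**Lemma 3.** $\Pr_N\big(L(Z,M_0\sigma)>M_0^{10}\big)\le\delta/2$.

*Proof.* Since the tree is finite, on this event there is a largest integer $M\ge M_0$ with $L(Z,M\sigma)>M^{10}$. By maximality, $L(Z,4M^2\sigma)\le(4M^2)^{10}\le M^{30}$. So one of the events
$$E_M=\{L(Z,M\sigma)>M^{10},\ \ L(Z,4M^2\sigma)\le M^{30}\},\qquad M\ge M_0,$$
occurs. We show that
$$\Pr\nolimits_N(E_M)\le2\,(2nM^{30})^r(2/3)^M.\tag{4}$$
By (3), the right side is at most $(\delta/8)e^{-M/3}$, and summing over $M$ proves the lemma.

Fix $M$ and put
$$b=M\sigma,\qquad t=3b,\qquad g=M^4-1,\qquad L'=M^{30}.$$
On $E_M$ we have $L(Z,b+Mt)\le L'$.

A *site* is a triple $(v,\Pi,\beta)$ such that $\Pi$ is a menu at $v$, cell $\beta$ of $\Pi$ is nonempty, and some cell of $\Pi$ numbered below $\beta-g$ is nonempty. To define the *gap* $G$ of the site, take the smallest set of cell $\beta$, and remove from it $F_0(v)$ and all sets of the cells numbered below $\beta-g$. The gap does not depend on the sample, and
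$$\mu(G)\ge(g-r)\sigma^2\ge36M^3\sigma^2=4Mt^2.\tag{5}$$
Call a site *active* if $v$ is greedy and cell $\beta$ contains a $b$-near node. Call it *crowded* if $Z(G)+t>(1+1/t)\mu(G)$. We split $E_M$ into two cases.

*Case 1: some active site is crowded.* Fix a site, and let $E$ be the event that $E_M$ holds and this site is active and crowded. On $E$, (5) gives
$$Z(G)\ge\Big(1+\frac1{2t}\Big)\mu(G)+Mt.$$
Delete any $Mt$ points in $G$. By Lemma 2(b), the new sample lies in the event $E'$ that $v$ is $(0,L')$-plausible and cell $\beta$ contains a node of rank at most $L'$. Since $(1+1/(2t))^t\ge3/2$, Lemma 1(b) gives
$$\Pr\nolimits_N(E)\le(2/3)^M\Pr\nolimits_{N-Mt}(E').$$
By Lemma 2(a), any one sample lies in $E'$ for at most $(2nL')^{r-1}nL'$ sites. Summing over sites bounds the probability of Case 1 by $(2nL')^r(2/3)^M$.

*Case 2: no active site is crowded.* A *ladder* is a sequence of $M$ sites $(v,\Pi,\beta_i)$ with the same $v$ and $\Pi$ and with $\beta_{i+1}>\beta_i+g$. On $E_M$, some menu at a greedy node has more than $M^{10}$ cells containing a $b$-near node. List these cells in increasing order, starting at position 0. Positions $M^4,2M^4,\dots,M^{10}$ give $M^6$ active sites, any $M$ of which form a ladder. So in Case 2 at least
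$$\binom{M^6}{M}\ge M^{5M}\tag{6}$$
ladders consist of active, uncrowded sites.

Fix a ladder with gaps $G_1,\dots,G_M$. Let $E$ be the event that $E_M$ holds and all its sites are active and uncrowded. The gap $G_i$ lies inside every set of the cells numbered at least $\beta_i$, and it misses every set of the cells numbered below $\beta_i-g$. In particular, the gaps are disjoint.

Take $Z\in E$ and insert any $t$ points into each gap, obtaining $Z'$. Let $W$ and $W'$ be the highest scores in $\Pi$ before and after the insertion. For $Z'$ we have:

- some node of cell $\beta_i$ scores at least $W+it-b$;
- every node in a cell numbered below $\beta_i-g$ scores at most $W+(i-1)t$;
- $W+Mt-b\le W'\le W+Mt$.

Put $\theta_i=W'-(M-i)t-b$. Since $t=3b$,
$$W+(i-1)t<\theta_i\le W+it-b.$$
Let $\gamma_i$ be the least number of a cell of $\Pi$ containing a node whose new score is at least $\theta_i$. Then
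$$\gamma_i\le\beta_i\le\gamma_i+g\qquad(i=1,\dots,M).\tag{7}$$
The numbers $\gamma_i$ are determined by $Z'$ and $\Pi$, without knowledge of the ladder.

Let $E'$ be the event that (7) holds and $v$ is $(0,L')$-plausible. By Lemma 2(b), $Z'\in E'$. Lemma 1(a) with $\rho=1+1/t$ gives
$$\Pr\nolimits_N(E)\le e^M\Pr\nolimits_{N+Mt}(E').$$
By Lemma 2(a) and (7), any one sample lies in $E'$ for at most $(2nL')^r(g+1)^M=(2nL')^rM^{4M}$ ladders. Sum over all ladders and divide by the lower bound (6). The probability of Case 2 is then at most $(2nL')^r(e/M)^M$, which proves (4). □

*Proof of Proposition 1.* Put $M=M_0$ and $L=M^{10}$, and consider only nodes with $\mu(A_v)\le K$. Up to a $\mu$-null set, $A_v$ is the disjoint union of
$$A_{v,0}=A_v\setminus F_0(v),\qquad A_{v,l}=A_v\cap\big(F_{l-1}(v)\setminus F_l(v)\big)\quad(l\ge1).$$
The set $A_{v,l}$ misses $F_l(v)$ and has measure at most $K_l=2^{1-l}K$. Put
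$$\xi_l=\sqrt{K_l(l+1)M/20},\qquad t_l=\lceil\xi_l\rceil.$$
Since $(l+1)K_l\le2K\le2M\sigma^2$, we have $t_l\le M\sigma$.

Let $E_{v,l}$ be the event that $L(Z,M\sigma)\le L$, that $v$ is greedy, and that $Z(A_{v,l})\le\mu(A_{v,l})-2t_l$. On this event,
$$Z(A_{v,l})+t_l\le\mu(A_{v,l})-t_l\le e^{-t_l/K_l}\mu(A_{v,l}).$$
By Lemma 2(b), inserting $t_l$ points into $A_{v,l}$ makes $v$ an $(l,L)$-plausible node. Lemma 1(a) gives
$$\Pr\nolimits_N(E_{v,l})\le e^{-(l+1)M/20}\,\Pr\nolimits_{N+t_l}\big(v\text{ is }(l,L)\text{-plausible}\big).$$
By Lemma 2(a) and (3),
$$\sum_v\Pr\nolimits_N(E_{v,l})\le(2^{l+1}nL)^re^{-(l+1)M/20}\le(\delta/16)^{l+1}.$$

Sum over $l$ and use Lemma 3. With probability at least $1-\delta$, all greedy $v$ and all $l$ satisfy
$$\mu(A_{v,l})-Z(A_{v,l})\le\min(K_l,2t_l)\le4\xi_l.$$
For the last step, $2t_l\le4\xi_l$ if $\xi_l\ge1$, and $K_l\le\xi_l^2\le\xi_l$ otherwise. Hence
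$$\mu(A_v)-Z(A_v)\le4\sum_l\xi_l=O(\sqrt{KM})=O(\sqrt{K\lambda}).\qquad\square$$

### 2.3 Generalization Error

Proposition 1 will control the errors on the negative class. On the positive class the error region is a union of half-spaces of small measure, and a standard chaining argument [19] suffices.

**Lemma 4.** *Let $\nu$ be a distribution on $\mathbb R^n$, and let $\mu,K,\delta,\lambda$ be as in Proposition 1. With $\Pr_N$-probability at least $1-\delta$, every union $H$ of at most $r$ sets $\{(\mathbf x)_j<\tau\}$ with $\mu(H)\le K$ satisfies $\mu(H)-Z(H)\le C\sqrt{K\lambda}$.*

*Proof.* We may assume $H\ne\emptyset$. At level $l\ge0$, group the half-spaces $B=\{(\mathbf x)_j<\tau\}$ with $\mu(B)\le K$ according to $j$ and $\lfloor2^lr\mu(B)/K\rfloor$. There are at most $2^{l+1}nr$ groups. Obtain $H_l$ from $H$ by replacing each half-space by the intersection of its group. With $H_{-1}=\emptyset$, we have $H_{l-1}\subseteq H_l\subseteq H$ and $\mu(H\setminus H_l)\le2^{-l}K$.

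The set $G=H_l\setminus H_{l-1}$ has measure at most $2^{1-l}K$. It is determined by the level-$l$ groups involved, so it has at most $(2^{l+1}nr)^r\le e^{(l+1)\lambda}$ possible values. Apply (2) to each of them with $x=2(l+1)\lambda$. The total failure probability is at most $\sum_le^{-(l+1)\lambda}\le\sum_l(\delta/2)^{l+1}\le\delta$. Outside this event, summing the inequalities $\mu(G)-Z(G)\le\sqrt{2^{3-l}(l+1)K\lambda}$ over $l$ gives the claim. □

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $D$ be any distribution on $\mathbb R^n\times\{0,1\}$, and fix $p\in[0,\infty]$ and $0<\delta<1$. With probability at least $1-\delta$, for all $s$ and all $1\le r\le n$, every hypothesis $h$ that the SCM with convention (T) can produce with at most $r$ rays and with $k$ training errors satisfies*
$$\mathrm{err}_D(h)\le\frac km+C\,\frac{\sqrt{k\Lambda}+\Lambda}{m},\qquad\Lambda=r\ln(2n)+\ln\frac1\delta+\ln\ln(k+3).$$
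*This remains true if the attribute in each step is chosen by an arbitrary data-dependent rule, provided that the most useful pair on that attribute is taken.*

*Proof.* For $y\in\{0,1\}$, let $\pi_y$ be the probability of class $y$, let $\nu_y$ be the distribution of $\mathbf x$ in that class (arbitrary if $\pi_y=0$), and let $m_y$ be the number of its examples in $S$. Condition on the labels and put $\mu_y=m_y\nu_y$. Lemma 4 applies to the positive examples and the sets $\{h=0\}$.

Now condition on the positive examples as well. Admissibility does not involve the negative examples, so the sequences of at most $r$ successively admissible pairs form a fixed finite tree. Divide the children of each node into menus by attribute, and order each menu by example index. Let $B_u$ be the set removed by the last pair of $u$. Let $a_u$ be $p$ times the number of positive examples in $B_u$, or 0 if $p=\infty$. The sets in a menu are nested, so this is a selection tree.

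The negative examples are $m_0$ independent draws from $\nu_0$, and their score at a node is its usefulness. By (T), every hypothesis in the theorem therefore belongs to a greedy node $v$. Proposition 1 applies with $A_v$ the region accepted at $v$.

Use Lemma 4 and Proposition 1 for all $1\le r\le n$ and all $K=2^i$, $i\ge0$, each with confidence parameter $\delta/(16r^2(i+1)^2)$. The total failure probability is below $\delta/2$. Put
$$\eta=\mu_1(h=0)+\mu_0(h=1),\qquad\Lambda_0=r\ln(2n)+\ln(1/\delta).$$
If $\eta\ge1$, choose $K\in[\eta,2\eta)$ and add the two inequalities. Since $r\le n$, we obtain
$$\eta\le k+O\Big(\sqrt{\eta\,(\Lambda_0+\ln\ln(\eta+3))}\Big).$$
If $\eta\le2k$, this gives $\eta\le k+O(\sqrt{k\Lambda})$. If $\eta>2k$, it gives $\eta=O(\Lambda_0+\ln\ln(\eta+3))$ and hence $\eta=O(\Lambda_0)$. In all cases, including $\eta<1$,
$$\eta\le k+O(\sqrt{k\Lambda}+\Lambda).\tag{8}$$

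It remains to account for the class sizes. Put $x=\ln(4/\delta)$. By (2), with probability at least $1-\delta/2$ both classes satisfy $m\pi_y-m_y\le\sqrt{2m\pi_yx}$. Multiply each inequality by the error rate of $h$ on that class, which is at most 1, and add. This gives
$$m\,\mathrm{err}_D(h)\le\eta+2\sqrt{x\,m\,\mathrm{err}_D(h)},$$
and therefore $m\,\mathrm{err}_D(h)\le\eta+2\sqrt{\eta x}+4x$. Together with (8), this proves the theorem. □

The penalty may also be tuned on the training data. The price is paid once, whatever the number of rays.

**Corollary 1.** *Theorem 2 holds simultaneously for any $T$ penalties fixed in advance if $\ln T$ is added to $\Lambda$. It holds simultaneously for all $p\in[0,\infty]$ if $\ln m$ is added to $\Lambda$ and $C$ is enlarged.*

*Proof.* The first claim is a union bound. For finite $p$, every comparison of usefulness depends on $p$ only through its position relative to the fractions $a/b$ with $0\le a\le m$ and $1\le b\le m$. So $O(m^2)$ fixed penalties represent all runs. □

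## 3 Lower Bounds

We now construct distributions on which the SCM overfits as much as Theorem 2 allows. We use the reverse Chernoff inequality of Klein and Young [20]: if $Y$ is binomial with mean $a$ and success probability at most $1/2$, then
$$\Pr\big(Y\le a-\sqrt{ax}\big)\ge e^{-9x}\qquad\text{for }3\le x\le a/4.\tag{9}$$

**Theorem 3.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) Let $1\le r\le\sqrt n$ and $\delta\le1/2$, and put $\Lambda_0=r\ln(2n)+\ln(1/\delta)$. Suppose that $\Lambda_0\ge C$ and $C\Lambda_0\le K\le m/2$. There is a distribution on which, for every $p$, the output of the SCM with $s=r$ satisfies, with probability greater than $\delta$,*
$$k\le K,\qquad m\,\mathrm{err}_D(h)-k\ge c\sqrt{K\Lambda_0}\ge\tfrac c2\big(\sqrt{k\Lambda_0}+\Lambda_0\big).$$

*(b) Let $n=s=2$ and $p=100$. For every $k_0$ and every $\delta<1$, there are $m$ and $D$ such that, with probability greater than $\delta$,*
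$$k\ge k_0,\qquad m\,\mathrm{err}_D(h)-k\ge0.3\sqrt{k\ln\ln k}.$$

*(c) Let $n=s=3$ and $p=1$, and drop (T). For arbitrarily large $m$ there are distributions on which, with probability tending to 1, some resolution of the ties produces a closed conjunction with $d=1$ and*
$$k\le m^{2/3},\qquad m\,\mathrm{err}_D(h)-k\ge c\,m^{1/3}\sqrt{\ln m}.$$

*Proof.* (a) Form $r$ disjoint groups of $n'=\lfloor n/r\rfloor$ attributes. With probability $1-K/m$, an example is positive and equals $(1,\dots,1)$. Otherwise it is negative and is assigned a uniformly random group. Its attributes in that group are independent fair bits, and all its other attributes equal 1.

All thresholds equal 1, and no positive example is ever removed. If $h$ uses $r_i$ attributes of group $i$, then $\sum_ir_i\le r$, and convexity gives
$$m\,\mathrm{err}_D(h)=\frac Kr\sum_i2^{-r_i}\ge\frac K2.$$

Let $N_i$ be the number of negative examples of group $i$, and let $X_i$ be the largest number of them that are 0 on a common attribute. Except with probability $2^{-m}$, the sample contains a positive example. Before step $l$, at most $l-1$ groups have been used. So step $l$ removes at least as many negative examples as the $l$-th largest $X_i$, and the algorithm stops early only if this value is 0. Hence
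$$k\le Y:=\sum_i(N_i-X_i).$$
It suffices to show that $Y\le K/2-c\sqrt{K\Lambda_0}$ with probability greater than $\delta+2^{-m}$.

Suppose first that $\ln(1/\delta)\ge\Lambda_0/2$. Using only the first attribute of each group bounds $Y$ by a binomial variable with mean $K/2$. Apply (9) with $x=\ln(1/\delta)/18$. The required deviation has probability at least $\sqrt\delta$, which exceeds $\delta+2^{-m}$ when $C$ is large.

Otherwise $r\ln(2n)\ge\Lambda_0/2$. Since $r\le\sqrt n$, a large $C$ makes $n'$ large, and $\ln n'$ is of order $\ln(2n)$. Given $N_i$, the variable $N_i-X_i$ is the minimum of $n'$ independent binomial variables with mean $N_i/2$. Its conditional mean is thus at most $N_i/2$.

With probability at least $1/2$ we have $N_i\ge K/(2r)$. In that case, apply (9) with $x=(\ln n')/18$. The minimum is at most $N_i/2-\sqrt{N_ix/2}$ with probability at least $1-e^{-\sqrt{n'}}\ge1/2$. The positive part of its deviation from $N_i/2$ has mean at most $\sqrt{N_i}/2$, as is already true for one of the variables. Since $x$ is large, summing over the groups gives
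$$\mathbb EY\le K/2-c'\sqrt{K\Lambda_0}$$
with an absolute $c'>0$. Replacing one example changes $Y$ by at most 1, and only if the old or the new example is negative. The Efron–Stein inequality therefore gives $\mathrm{Var}\,Y\le K$. By Chebyshev's inequality, $Y\le K/2-(c'/2)\sqrt{K\Lambda_0}$ with probability at least $3/4$ when $C$ is large.

(b) Put $\varphi(a)=\sqrt{a\ln\ln a}$, and take large integers $a_0<a_1$. Give probability $1/2$ to a negative example at $(0,1)$. For the integers $a_0\le a\le a_1$, place positive mass at $(a,1)$ and negative mass at $(a,0)$. Let $P(a)$ and $N(a)$ count the positive and negative examples with first coordinate in $[a_0,a]$. Choose the masses so that
$$\mathbb EP(a)=a,\qquad\mathbb EN(a)=100\,\big(a-\varphi(a)/2\big).$$
The remaining mass is positive and lies at $(a_1+1,1)$.

As $m\to\infty$, these counts converge to the values of two unit-rate Poisson processes at the stated means. Choose first $a_0$, then $a_1$, then $m$ large. By the law of the iterated logarithm, the following hold with probability greater than $\delta$:

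- $|N(a)-\mathbb EN(a)|\le20\varphi(a)$ and $P(a)\ge a/2$ for all $a_0\le a\le a_1$;
- $P(a)\le a-\varphi(a)$ for some such $a$;
- the point $(a_1+1,1)$ occurs, and the number $N_0$ of examples at $(0,1)$ exceeds $N(a_1)$.

The threshold $a+1$ on attribute 1 has usefulness $N_0+U(a)$, where $U(a)=N(a)-100P(a)$ and $U(a_0-1)=0$. For $a_0\le a\le a_1$,
$$100(a-P(a))-70\varphi(a)\le U(a)\le100(a-P(a))-30\varphi(a).$$
So $U(a)>0$ for some $a$. Raising a threshold to the next positive example does not reduce its usefulness, and attribute 2 has usefulness only $N(a_1)<N_0$. The first ray therefore lies on attribute 1 and has a threshold $a+1$ with $U(a)>0$. This forces $a-P(a)>0.3\varphi(a)$.

The second step removes any remaining negative examples by attribute 2, at no cost. Thus $k=P(a)\ge a_0/2$ and $m\,\mathrm{err}_D(h)\ge a\ge k+0.3\varphi(k)$.

(c) Let $w$ be a large integer and $m=4w^3$. At each point $\mathbf z_i=(i,-i,1)$, $1\le i\le w$, place negative mass $w^2/m$ and positive mass $w/m$. The remaining mass is negative and lies at $(w,-1,0)$. With probability tending to 1:

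- more than half of the sample lies at $(w,-1,0)$;
- each $\mathbf z_i$ carries at least one positive example, and more negative than positive ones;
- there are at most $w^2+w(\ln w)^{1/4}$ positive examples;
- some $\mathbf z_{i^*}$ carries at most $w^2-w\sqrt{\ln w}/5$ negative examples.

The first three statements follow from the inequalities of Chernoff and Chebyshev. For the last, (9) gives probability at least $w^{-9/25}$ at each point. Multinomial counts are negatively associated [21], so the probability that all of them exceed a given value is at most the product of the individual probabilities. Here this product is at most $(1-w^{-9/25})^w\to0$.

The first ray lies on attribute 3, and all positive examples are tied as its anchor. Take the first one at $\mathbf z_{i^*}$. Admissible thresholds are then at most $i^*$ on attribute 1 and at most $-i^*$ on attribute 2. Removing a point $\mathbf z_i$ always increases usefulness. So the run can continue with the same anchor until $\mathbf z_{i^*}$ is the only accepted point of the support. Then
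$$m\,\mathrm{err}_D(h)=2w^2-w,\qquad k\le2w^2-w\sqrt{\ln w}/5+w(\ln w)^{1/4},$$
which proves the claim. □

On the distributions of part (c), the expression in Theorem 2 would allow $m\,\mathrm{err}_D(h)-k$ to be only $O(m^{1/3}\sqrt{\ln\ln m})$ for fixed $\delta$. Hence some restriction on ties is necessary. Moreover, no bound that holds for all closed conjunctions, whether it comes from uniform convergence or from compression, can imply Theorem 2.

## 4 Discussion and Conclusion

Naming $r$ out of $n$ attributes costs about $r\ln n$ when $r$ is much smaller than $n$. Theorem 2 shows that greedy placement of the thresholds increases this cost by only a constant factor and a single additive iterated logarithm, however many thresholds the sample offers. By Theorem 3, this is the correct order for $r\le\sqrt n$, and the iterated logarithm is already needed with two attributes. The lower bound proof extends to $r\le n^{1-\gamma}$ for any fixed $\gamma>0$, with constants depending on $\gamma$. We have not determined the optimal order when $r$ is comparable to $n$.

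The constant in Theorem 2 is large and has not been optimized. At the sample sizes of typical microarray studies, Theorem 1 is the bound to evaluate. It holds for all penalties at once and can replace the bound of [4] in model selection.
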